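# Online Set Learning with an Unknown Available Set

Claude

*Autonomous unpublished manuscript*

## Abstract

In online set learning, a learner repeatedly proposes a set and is rewarded for its precision and recall with respect to an unknown target. Cohen, Mansour, Moran and Shao (2026) proved that a class is learnable exactly when its VC dimension $d$ is finite, with agnostic regret $\tilde O(d^{1/4}T^{3/4})$. Their learner must know the set $X$ of available items, and they asked whether the characterization survives without this knowledge.

We prove that it does. With no information about $X$, not even its size, we obtain regret $\tilde O(d\sqrt T+d^3D)$, where $D<2^{d+1}$ is the larger of the primal and dual VC dimensions. In the realizable setting the regret is $\tilde O(d^3D)$. We also prove an agnostic lower bound of $\Omega(d\sqrt T/\log d)$. Thus, for classes with $D\le d$ and horizons $T\ge d^6$, the minimax regret is $\tilde\Theta(d\sqrt T)$, and the usual rate $\sqrt{dT}$ is unattainable.

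## 1 Introduction

This paper concerns learning an unknown subset $S$ of a domain $\mathcal X$ from feedback on single items, in the model of Cohen et al. (2026). Only a finite set $X\supseteq S$ of items is available. In round $t$ the learner proposes a set $N_t$. *Recall feedback* shows it a random member of $S$. *Precision feedback* shows it a random member of $N_t\cap X$ and says whether that item lies in $S$. The learner competes with the best set in a class $\mathcal H$.

Cohen et al. assume that $X$ is known, and both of their algorithms for VC classes depend on this. The realizable algorithm minimizes $|N\cap X|$. The agnostic algorithm divides by $|N\cap X|$ to turn recall estimates into precision estimates.

Often, however, a proposal is a rule, such as a search query, applied to a collection that the learner cannot inspect. The sizes $|N\cap X|$ are then unknown and may differ by arbitrarily large factors. A proposal can contain so many irrelevant items that precision feedback never shows a relevant one, and removing these items may only uncover another such layer. Peeling off the layers naively takes a number of rounds that grows with $|X|$, whereas learnability requires a bound uniform in $X$. Whether finite VC dimension still suffices is an open problem from Section 5 of their paper.

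**Our Contributions.** Our main result is that *finite VC dimension characterizes learnability even when the available set is unknown*. Quantitatively:

- In the realizable setting we obtain regret $O(d^3D\log^5(T/\delta))$ (Theorem 1). Regret $\Omega(d^2/\log^2d)$ can be unavoidable already at $T=d^2$ (Theorem 2). Since $O(d\log^2T)$ is achievable for known $X$, the two models are separated.
- In the agnostic setting we obtain regret $\tilde O(d\sqrt T+d^3D)$ (Theorem 4). This lowers the exponent of $T$ in Cohen et al. from $3/4$ to $1/2$ while giving the learner less information.
- The leading term $d\sqrt T$ is optimal up to logarithmic factors, even for improper randomized learners (Theorem 3).

The upper bounds also hold when items carry arbitrary unknown weights, another extension suggested by Cohen et al. All results are information-theoretic.

**Related Work.** The closest work is Cohen et al. (2026). From it we take the model, the optimality margin, and the fallback to a trivial set when that margin is small. Precision feedback is a form of conditional sampling (Chakraborty et al., 2013; Canonne et al., 2015).

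Hanneke et al. (2018) learn generative models from positive examples and validity queries. Their candidate distributions are known, which corresponds to knowing $X$. Our improper elimination step resembles their idea of retaining points supported by several candidates.

In prediction with abstention, Goel et al. (2023) measure a version space by its behavior on random tuples from a known clean distribution. Our potential is inspired by theirs and by the leave-one-out argument of Haussler et al. (1994). Yu and Blanchard (2026) treat an unknown clean distribution, for all VC classes under oblivious injections and for structured classes under adaptive ones. Blanchard et al. (2026) sharpen the trade-offs in that model. Our negative examples are not oblivious, because they depend on the learner's sample through its proposal. To handle this we combine independent repetitions with uniform convergence for the dual class, a tool that Moran and Yehudayoff (2016) used for sample compression.

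Our selection among parameter guesses uses the optimistic index from regret balancing (Abbasi-Yadkori et al., 2020). The lower bounds use secret sharing (Shamir, 1979).

## 2 Model

The learner knows $\mathcal H\subseteq2^{\mathcal X}$, the horizon $T$ and a confidence parameter $\delta$. It does not know the finite sets $S\subseteq X\subseteq\mathcal X$. Points of $S$ are *positive* and points of $X\setminus S$ are *negative*. We assume $S\neq\emptyset$, since an empty target is detected by recall feedback and makes $\emptyset$ optimal. For $N\subseteq\mathcal X$, write

$$P(N)=\frac{|N\cap S|}{|S|},\qquad Q(N)=\frac{|N\cap (X\setminus S)|}{|S|},\qquad \mu=P+Q .$$

The recall of $N$ is $r(N)=P(N)$ and its precision is $p(N)=P(N)/\mu(N)$. If $N\cap X=\emptyset$, then $p(N)=1$ and the precision feedback is blank. The reward is $g=f/2$, where $f=r+p$. With $h^\star\in\arg\max_{\mathcal H}g$, the regret is

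$$\mathrm{Reg}_T=\sum_{t=1}^T\big(g(h^\star)-g(N_t)\big).$$

**Definition 1.** $\mathcal H$ is *learnable with an unknown available set* if there are a learner and a function $R(T,\delta)$, which is $o(T)$ for each $\delta$, such that $\Pr(\mathrm{Reg}_T\le R(T,\delta))\ge1-\delta$ for all $X$ and $S$.

Like Cohen et al., we analyze the version in which every round provides both $u_t\sim P$ and a labeled $v_t\sim\mu(\cdot\mid N_t)$. Lower bounds transfer directly to the version with one random feedback type per round. For upper bounds, repeat each proposal until both types have appeared. The repetition counts have mean $3$ and geometric tails, and they are independent of the simulated game. Our bounds hold for every prefix of that game, so the cost is a logarithmic factor in the realizable case, and a factor $3$ plus $\tilde O(\sqrt T)$ in general.

Our upper bounds use only that $P$ is a probability measure and that $P,Q$ have disjoint finite supports. They therefore cover weighted items.

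**Notation and tools.** Let $d\ge1$ be the VC dimension of $\mathcal H$. Let $d^*$ be the VC dimension of the dual class $\{\{h:x\in h\}:x\in\mathcal X\}$, and put $D=\max(d,d^*)$. Then $D<2^{d+1}$ (Assouad, 1983).

Put $\Lambda=\lceil\log_2(2T/\delta)\rceil$, and let $\tilde O$ hide fixed powers of $\Lambda$. In the upper bounds we assume $D,\Lambda\le T$, as they are otherwise trivial. The letter $C$ denotes sufficiently large absolute constants. "W.h.p." means with failure probability at most $2^{-C\Lambda}$. We use only polynomially many such events, so they hold together with probability $1-\delta$.

A class of VC dimension $v$ has at most $(n+1)^v$ traces on $n$ points (Sauer's lemma). If $\hat\nu$ is the empirical measure of $n$ independent samples from $\nu$, the following hold.

**(U1)** With probability $1-\eta$, every set $A$ of the class satisfies $|\sqrt{\hat\nu(A)}-\sqrt{\nu(A)}|\le\sqrt\beta$, where $\beta=C(v\log 2n+\log(2/\eta))/n$. In particular, each of $\nu(A),\hat\nu(A)$ is at most twice the other plus $2\beta$. This follows from the relative deviation bounds in Boucheron et al. (2005, Theorem 5.1).

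**(U2)** If $n\ge C(v+\log(2/\eta))/\epsilon^2$, then with probability $1-\eta$ every $A$ satisfies $|\hat\nu(A)-\nu(A)|\le\epsilon$ (Talagrand, 1994).

Our algorithms restart in epochs. For $n=1,2,4,\dots$, epoch $n$ consists of rounds $n+1,\dots,2n$, and $u_1,\dots,u_n$ are its *stored samples*. A stored sample is *fresh* if the procedure has not yet used it in this epoch. Proofs appear in the appendices.

## 3 Realizable Setting

In this section $h^\star\cap X=S$.

### 3.1 Progress from Independent Repetitions

Fix $\epsilon\in[1/T,1]$, a *center* $G\subseteq\mathcal X$, and a nonempty $V\subseteq\mathcal H$ with $P(G\setminus h)\le\epsilon$ for all $h\in V$. Let $m=\lceil Cd\Lambda/\epsilon\rceil$ and $L=CD\Lambda$. For a *batch* $W=(w_1,\dots,w_m)$, define

$$\psi_V(W)=\max_{h\in V}\,\#\{i:w_i\in G\setminus h\},\qquad \Psi(V)=\mathbb E_{W\sim P^m}\,\psi_V(W).$$

Let $F_V(W)$ be the intersection of $G$ with all hypotheses attaining this maximum. If a negative is found in $F_V(W)$, it refutes all the maximizers and so lowers $\psi_V(W)$. For a tuple $U=(W_1,\dots,W_L)$ of independent batches, let

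$$N_V(U)=\{x: x\in F_V(W_l)\text{ for at least }L/2\text{ indices }l\}.$$

**Lemma 1.** We have $\Psi(V)\le5\epsilon m=O(d\Lambda)$. With probability at least $1-e^{-L/32}$, we have $P(G\setminus N_V(U))\le160\epsilon$.

A single negative in $N_V(U)$ need not lower $\Psi$ appreciably, because a large $X$ may contain negatives tailored to every $U$. The next lemma shows that negatives gathered from independent copies of $U$ do lower it.

**Lemma 2.** Let $Z$ be a random finite set, depending on $U$ in any way, with $\Pr(Z\cap N_V(U)\ne\emptyset)\ge1/8$. Suppose $\emptyset\neq V'\subseteq V$ and $\Pr(Z\cap h\neq\emptyset)\le1/200$ for every $h\in V'$. Then $\Psi(V')\le\Psi(V)-1/8$.

Neither lemma uses realizability.

### 3.2 Finite VC Dimension Suffices

**Algorithm 1** (epoch $n$). Set $\epsilon=Cd^3D\Lambda^4/n$ and $G=\mathcal X$. If $\epsilon>1$, play arbitrarily. Otherwise let $V$ consist of the hypotheses containing the first $m$ stored samples, and repeat the following iteration until the epoch ends.

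1. Keeping $V$ fixed, perform $R=Cd\Lambda$ experiments. In each, take a fresh $U$, play $N_V(U)$ until a negative is returned, and record that negative.
2. Delete from $V$ every hypothesis containing a recorded negative.

**Theorem 1.** On every realizable instance, Algorithm 1 has regret $O(d^3D\Lambda^5)$ with probability at least $1-\delta$.

### 3.3 A Nearly Quadratic Lower Bound

Algorithm 1 uses about $d$ iterations of about $d$ experiments each. This product is unavoidable.

**Theorem 2.** For all integers $\kappa\ge2$ and $T\ge\kappa^2$, there is a finite class with $D=O(\kappa\log\kappa)$ on which every learner has expected regret at least $\kappa^2/3$ for some realizable instance.

The construction places the positives behind $\kappa$ layers of negatives, each of which takes at least $\kappa$ samples to get past. Each layer is described by a finite list of strings. Any $5\kappa$ of these strings determine the layer, and any two determine all earlier layers. This keeps the VC dimension nearly linear in $\kappa$.

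**Lemma 3.** For all integers $J\ge\kappa\ge2$ and $T,m,B\ge1$, and every $\gamma\in(0,1)$, there are a finite set $\mathcal Y$, a class $\mathcal C\subseteq2^{\mathcal Y}$, and random disjoint sets $S_0,E_1,\dots,E_J\subseteq\mathcal Y$ with $|S_0|=m$, having the following properties.

1. The set $E_1\cup\dots\cup E_\kappa$ always belongs to $\mathcal C$. The primal and dual growth functions of $\mathcal C$ at $n$ are at most $(\kappa n)^{O(\kappa)}$.
2. Let $\mathcal Y$ be part of a finite universe, fix the instance outside $\mathcal Y$, and fix $J'\le J$. Inside $\mathcal Y$, let the positives be $S_0$ and the negatives be $E_1\cup\dots\cup E_{J'}$. Call a positive *unexposed* if it is not among $u_1,\dots,u_T$. For every learner, with probability at least $1-\gamma$, the following holds for every $j\le J'$ and every round $t$ preceded by fewer than $\kappa j$ negative samples from $\mathcal Y$:
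   - $v_t\notin\bigcup_{i>j}E_i$;
   - if $N_t$ contains an unexposed point of $S_0$, then it contains at least $B$ negatives.

## 4 Agnostic Setting

We now place no restriction on $S$.

### 4.1 Impossibility of the $\sqrt{dT}$ Rate

**Theorem 3.** For all integers $\kappa\ge2$ and $T\ge\kappa^2$, there is a finite class with $D=O(\kappa\log\kappa)$ on which every learner has expected regret at least $\kappa\sqrt T/40$ for some instance.

The proof uses $s$ copies of Lemma 3, only one of which has reachable positives. Testing a copy costs about $\kappa^2$, and ignoring all copies costs about $T/s$.

### 4.2 The Algorithm

Fix epoch $n$. For sufficiently large absolute constants $c$ and $C_1$, set

$$\epsilon=\Lambda^{c}\Big(\frac d{\sqrt n}+\frac{d^3D}{n}\Big),\qquad\sigma=C_1\Lambda\epsilon .$$

Write $a=r(h^\star)$, $b=p(h^\star)$, $f^\star=a+b$, $q=Q(h^\star)$ and $M=\mu(h^\star)=a/b$. If the margin $f^\star-1$ is below $100\sigma$, then playing $\mathcal X$ costs at most $50\sigma$ per round. In Lemmas 4–6 we therefore assume $f^\star-1\ge100\sigma$, which gives

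$$a,b\ge100\sigma,\qquad 1-a\le b,\qquad1-b\le a. \tag{1}$$

We first allow the algorithm five pieces of advice, each with $O(\Lambda)$ possible values. The first two are powers of two $\bar a\in[a,2a)$ and $\bar b\in[b,2b)$. There are three stages.

- **Stage 1** applies Lemma 2 to many clusters of hypotheses at once. It finds a set that contains almost all positives of $h^\star$ and whose mass is bounded independently of $X$.
- **Stage 2** shrinks this set and retains candidates of mass $O(M)$.
- **Stage 3** eliminates candidates in phases. It explores by playing surviving candidates, and it trims candidates where they are expensive to evaluate.

The advice is removed by running one copy for each possible value and choosing among the copies optimistically.

**Theorem 4.** There is a learner, given no information about $X$, whose regret on every instance is $\tilde O(d\sqrt T+d^3D)$ with probability at least $1-\delta$.

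**Corollary 1.** A class is learnable with an unknown available set if and only if its VC dimension is finite. For all sufficiently large $d$ and all $T\ge d^6$, the worst-case minimax expected regret over classes whose primal and dual VC dimensions are at most $d$ is $\tilde\Theta(d\sqrt T)$.

Sufficiency follows from Theorem 4. Necessity follows from Theorem 3 of Cohen et al., which forces expected regret $\Omega(k)$ within $\lceil k/10\rceil$ rounds on a shattered set of size $k$, even when $X$ is known. For the rate, combine Theorem 4 at $\delta=1/T$ with Theorem 3 at $\kappa=\Theta(d/\log d)$.

**Remark 1.** A learner told a bound $\Gamma\ge|X|/|S|$ can skip Stage 1 and start Stage 2 from $\mathcal X$. With $\Lambda=\lceil\log_2(2T\Gamma/\delta)\rceil$ and $\epsilon=\Lambda^c\sqrt{d/n}$, the same proof gives regret $\sqrt{dT}\,\Lambda^{O(1)}$. So the extra factor $\sqrt d$ arises only from very large available sets.

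The next three lemmas give the guarantees of the stages. Each holds w.h.p. under correct advice.

**Lemma 4.** Using $\tilde O(d^2/\epsilon)$ rounds and $\tilde O(d^3D/\epsilon+d^2/\epsilon^2)$ stored samples, Stage 1 finds a set $B$ with $P(h^\star\setminus B)\le339\epsilon$ and $\mu(B)\le2^{O(\Lambda)}$.

**Lemma 5.** Using $\tilde O(d/\epsilon)$ rounds, $\tilde O(d/\epsilon^2)$ stored samples and two more pieces of advice, Stage 2 finds a set $B'$ and a class $\mathcal E\subseteq\{h\cap B':h\in\mathcal H\}$. They satisfy $h^\star\cap B'\in\mathcal E$, $P(h^\star\setminus B')=O(\Lambda\epsilon)$, and $\mu(e)\le14M$ for all $e\in\mathcal E$.

**Lemma 6.** Using $\tilde O(d/\epsilon^2)$ stored samples and one more piece of advice, Stage 3 plays so that $\sum_t(f^\star-f(N_t))_+\le\tilde O(d/\epsilon)+10\sigma n$ over its first $n$ rounds.

## 5 Discussion

Knowledge of the available set affects the regret, but not which classes are learnable. Two quantitative questions remain.

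**The dual dimension.** The additive term $d^3D$ can be exponential in $d$. The dual dimension enters only through Lemma 2. Cai et al. (2026) recently avoided the analogous exponential dependence in sample compression, and we do not know whether this is possible here.

**The realizable rate.** Algorithm 1 receives only $\tilde O(d^2)$ negatives, in line with Theorem 2. Its regret bound is larger because of the recall loss. The optimal dependence on the dimensions is open.

## A Proofs for Section 3

### A.1 Proof of Lemma 1

Apply (U1) to $\{G\setminus h:h\in V\}$ with $\beta,\eta\le\epsilon$. For samples of length $m$ or $m+1$, the expectation of $\psi_V$ is then at most $5\epsilon$ times the length.

If $x\in G\setminus F_V(W)$, some maximizer omits $x$, so appending $x$ to $W$ increases $\psi_V$. In a sequence of length $m+1$, deleting a position can decrease $\psi_V$ only if its point lies in $G\setminus h$ for every maximizer $h$. There are at most $\psi_V$ such positions. Exchangeability gives $\mathbb E\,P(G\setminus F_V(W))\le5\epsilon$.

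Call $W$ good if $P(G\setminus F_V(W))\le40\epsilon$. This has probability at least $7/8$. By Hoeffding's inequality, at most $L/4$ batches fail to be good, except with probability $e^{-L/32}$. Each point of $G\setminus N_V(U)$ then lies outside $F_V(W_l)$ for more than $L/4$ good batches. Hence $P(G\setminus N_V(U))\le160\epsilon$. ∎

### A.2 Proof of Lemma 2

Call $W$ *improved* if $\psi_{V'}(W)<\psi_V(W)$. These functions are integer-valued and $\psi_{V'}\le\psi_V$, so it suffices to show that $W$ is improved with probability at least $1/8$. Suppose otherwise.

For each unimproved $W$, choose a maximizer $h_W\in V'$. It is also a maximizer in $V$, so $F_V(W)\subseteq h_W$. For improved $W$, put $h_W=\emptyset$. Let $s(x)=\Pr_W(x\in h_W)$.

The sets $\{W:x\in h_W\}$, indexed by $x\in\mathcal X$, have VC dimension at most $d^*$. By (U2) and Hoeffding's inequality, the following both hold with probability at least $15/16$:

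- at most $L/4$ batches of $U$ are improved;
- $\frac1L\#\{l:x\in h_{W_l}\}\le s(x)+\frac18$ for all $x$.

On this event, every $x\in N_V(U)$ has $s(x)\ge\frac12-\frac14-\frac18=\frac18$. So with probability at least $1/16$, the set $Z$ contains a point with $s(x)\ge1/8$. For $W$ independent of $Z$, this gives $\Pr(Z\cap h_W\ne\emptyset)\ge1/128$. Conditioning on $W$ bounds the same probability by $1/200$, a contradiction. ∎

### A.3 Proof of Theorem 1

An epoch with $\epsilon>1$ has length $O(d^3D\Lambda^4)$. In any other epoch, (U1) shows that w.h.p. all initial hypotheses have $P(\mathcal X\setminus h)\le\epsilon$. The hypothesis $h^\star$ is never deleted.

Condition on the start of an iteration. Let $Z$ consist of the negative returned by an experiment, with $Z=\emptyset$ if $Q(N_V(U))=0$. The pairs $(U,Z)$ are i.i.d. If $\Pr(Z\ne\emptyset)<1/8$, the iteration is completed with probability at most $8^{-R}$. Otherwise, (U1) shows that w.h.p. all survivors satisfy $\Pr(Z\cap h\neq\emptyset)\le1/200$, and Lemma 2 applies.

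Thus w.h.p. at most $40\epsilon m=O(d\Lambda)$ iterations are completed. The epoch uses $O(d\Lambda RLm)=O(d^3D\Lambda^4/\epsilon)\le n$ stored samples and receives $O(d^2\Lambda^2)$ negatives.

By Lemma 1, the total recall loss is at most $160\epsilon n$. The conditional probability of a negative in round $t$ is $1-p(N_t)$. By the martingale Chernoff bound, the total precision loss is w.h.p. at most twice the number of negatives plus $O(\Lambda)$. Summing over the $O(\Lambda)$ epochs proves the theorem. ∎

### A.4 Proof of Lemma 3

We first encode an edge-labeled graph by random strings. Let $\mathcal V$ be a finite set whose unordered pairs have labels $\ell(v,v')$ in a finite abelian group $\mathbb G$. Give the vertices distinct uniformly random *names* $\mathrm{id}_v\in[n]$. Then choose *tables* $t_v\in\mathbb G^{[n]}$ uniformly subject to

$$t_v(\mathrm{id}_{v'})+t_{v'}(\mathrm{id}_v)=\ell(v,v')\qquad(v\ne v'). \tag{2}$$

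**Lemma 7.** Condition on the names and tables of the vertices in $\mathcal S\subseteq\mathcal V$. For $v\notin\mathcal S$, the law of $(\mathrm{id}_v,t_v)$ depends on $v$ only through its labels to $\mathcal S$. For any $[0,1]$-valued functions $\phi_v=\phi_v(\mathrm{id}_v,t_v)$,

$$\mathbb E\prod_{v\notin\mathcal S}\phi_v=\prod_{v\notin\mathcal S}\mathbb E\phi_v+o(1)\qquad(n\to\infty),$$

with an error bound depending only on $|\mathcal V|$ and $n$.

*Proof.* The constraints (2) involve disjoint pairs of entries. The remaining names are therefore uniform among distinct unused names. Given all names, the entries of $t_v$ at the names of $\mathcal S$ are fixed by (2), and its other entries are independent and uniform. This proves the first claim.

Let $I_v$ be the set of names of the other vertices outside $\mathcal S$. Given all names and all restrictions $t_v|_{I_v}$, the tables are independent. In the expected product we may thus replace $\phi_v$ by $\phi_v'=\mathbb E[\phi_v\mid \mathrm{id}_v,I_v,t_v|_{I_v}]$.

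For fixed $\mathrm{id}_v$, take the orthogonal (Efron–Stein) decomposition of $\phi_v$ in the free entries of $t_v$. The function $\phi'_v$ retains exactly the terms indexed by subsets of $I_v$. A fixed nonempty index set lies in $I_v$ with probability at most $\zeta=|\mathcal V|/(n-|\mathcal V|)$. Hence $\mathbb E(\phi_v'-\mathbb E[\phi_v\mid\mathrm{id}_v])^2\le\zeta$.

Replacing each $\phi_v'$ by $\mathbb E[\phi_v\mid\mathrm{id}_v]$ therefore changes the expected product by at most $|\mathcal V|\sqrt\zeta$. Finally, the names are within total variation distance $|\mathcal V|\zeta$ of independent uniform unused names. ∎

**Construction.** Layer $j$ has integer parameters $w_j$, $n_j$ and $R_j=(w_j+1)^{2T}$. Its *plain* vertices are the elements of $[w_j]$. Its *marked* vertices are the pairs $(A,i)$ with $A\subseteq[w_j]$, $|A|\le T$ and $i\in[R_j+\kappa]$. Each vertex receives a symbol

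$$\omega_v=(\mathrm{id}_v,t_v,s_v)\in\Omega_j=[n_j]\times\mathbb G_j^{[n_j]}\times\mathbb F_j ,$$

whose last entry is its *share*. Let $\pi_j$ be the law on $\Omega_{\le j}=\Omega_1\times\dots\times\Omega_j$ obtained by choosing an independent uniform plain vertex in each of the first $j$ layers and listing their symbols. For $j=1,\dots,J$, we build a set $L_j\subseteq\Omega_{\le j}$ as follows.

1. Let $c_j\in\mathbb G_j$ encode $(L_1,\dots,L_{j-1})$. Two marked vertices get label $c_j$. A marked vertex $(A,i)$ and a plain vertex outside $A$ also get label $c_j$. All other pairs get label $0$. Draw names and tables as in (2).
2. Give each marked vertex $z$ an independent *prefix* $x_z\sim\pi_{j-1}$.
3. Give the plain vertices independent uniform shares. Draw a uniform polynomial of degree less than $5\kappa$ over $\mathbb F_j$ whose constant term encodes the list of all marked triples $(x_z,\mathrm{id}_z,t_z)$. Let $s_z$ be its value at $\mathrm{id}_z$.
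4. Set $L_j=\{(x_z,\omega_z):z\text{ marked}\}$.

The pairs $(w_j,n_j)$ are chosen below, in decreasing order of $j$. Afterwards, in increasing order of $j$, choose groups $\mathbb G_j$ and prime fields $\mathbb F_j$ large enough for fixed injective encodings, with $|\mathbb F_j|>n_j$. None of the estimates depends on their sizes.

Put $\mathcal Y=\Omega_{\le J}\times[m]$. Let $E_j$ consist of the points whose projection to $\Omega_{\le j}$ lies in $L_j$. Let $S_0=\{(y_i,i):i\in[m]\}$ with independent $y_i\sim\pi_J$. These sets are disjoint because plain and marked vertices have different names. Let $\mathcal C$ consist of all possible values of $E_1\cup\dots\cup E_\kappa$.

**Part 1.** Any two points of $L_j$ determine $L_1,\dots,L_{j-1}$ by (2). Any $5\kappa$ points of $L_j$ determine $L_j$ by interpolation.

Fix $n$ points of $\mathcal Y$ and a member of $\mathcal C$. Let $j\le\kappa$ be the last layer in which these points have at least two distinct projections in $L_j$, or $0$ if there is none. The trace is determined by $j$, at most $5\kappa$ representatives for layer $j$, and at most one representative for each later layer. So there are at most $(\kappa+1)(n+1)^{6\kappa}$ traces.

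For the dual bound, distinct possible values of $L_j$ share fewer than $5\kappa$ points. Hence $n$ of them induce at most $1+n+5\kappa n^2$ membership patterns. Therefore $n$ members of $\mathcal C$ induce at most $(1+n+5\kappa n^2)^\kappa$ patterns.

**Part 2: an auxiliary run.** Fix the learner's coins and the indices of the positives returned by recall feedback. Generate $v_t$ as the first point of $N_t\cap X$ in an independent uniform ordering $\prec_t$ of the universe.

Fix $j\le J'$ and write $w,n,R$ for $w_j,n_j,R_j$. Call a point *protected* if it is an unexposed point of $S_0$ or a negative in a layer beyond $j$. Let $Y$ list the projections to $\Omega_{\le j}$ of the unexposed points of $S_0$ and of the points of $L_{j+1},\dots,L_J$. Its length is at most a number $y$ that is fixed before $w$ is chosen. Put $\tau=\gamma/(9JTy)$.

In the *auxiliary run*, protected points are ignored when generating $v_t$. This run stops after its $\kappa$-th sample from $E_j$, or after round $T$.

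The joint law of a layer's plain symbols does not depend on earlier layers, or on which plain vertices are chosen for prefixes and positives. Two facts follow:

- The coordinates beyond $j$ of the exposed positives are independent of the first $j$ layers and of $Y$.
- Given the first $j$ layers, the exposed positives and the orderings, the auxiliary run is determined, and each entry of $Y$ has law $\pi_j$.

**Scripts.** Condition on the orderings, the layers before $j$, the plain vertices chosen for exposed positives, and the coordinates beyond $j$ of those positives. Let $\mathcal U$ be their set of plain vertices in layer $j$, so $|\mathcal U|\le T$.

A *script* specifies a round $t$ and assigns marked vertices of layer $j$ to fewer than $\kappa$ earlier rounds. It determines a proposal $N$ for round $t$ by simulation. In a round assigned to $z$, return the first proposed point with projection $(x_z,\omega_z)$. In any other round, return the first proposed point of $X$ that is neither protected nor in $E_j$. Return a blank if the required point does not exist.

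Every proposal in the auxiliary run arises from a script. There are $O(R^{3/2})$ marked vertices and hence $O(R^{3\kappa/2})$ scripts, with constants depending on $T$ and $\kappa$.

Fix a script, and let $\mathcal Z$ be its set of marked vertices. Condition further on the symbols of $\mathcal U\cup\mathcal Z$ and the prefixes of $\mathcal Z$. This determines $N$. The revealed shares are independent of all names, tables and prefixes, so Lemma 7 applies with $\mathcal S=\mathcal U\cup\mathcal Z$.

Call a vertex outside $\mathcal S$ *typical* if it has label $0$ to $\mathcal U$ and label $c_j$ to $\mathcal Z$. All but at most $\kappa T$ plain vertices are typical. So are at least $R$ marked vertices of the form $(\mathcal U,i)$. All typical symbols have the same conditional law. Let $\iota$ be the product of $\pi_{j-1}$ and this law.

For $x\in\Omega_{\le j}$, let $c_N(x)$ count the points of $N\cap\mathcal Y$ with projection $x$. Let $\theta\ge0$ be the largest integer with $\iota\{c_N\ge\theta\}\ge\tau$. We claim that $w$ and $n$ can be chosen so that, with probability at least $1-\gamma/(3J)$, every script satisfies

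$$\pi_j\{c_N>\theta\}\le3\tau,\qquad |L_j\cap\{c_N\ge\theta\}|\ge\tau R/4. \tag{3}$$

For a typical plain vertex $v$, put $\chi_v=\pi_{j-1}\{x:c_N(x,\omega_v)>\theta\}$. Its mean is below $\tau$. Average $e^{\chi_v-1}$ over the independent share and apply Lemma 7. This gives $\mathbb E e^{\sum\chi_v}\le e^{(e-1)\tau w}+o(1)$. Hence $\sum\chi_v\le2\tau w$, except with probability $e^{-\tau w/4}+o(1)$. For $w\ge\kappa T/\tau$, this proves the first inequality.

For each of $R$ typical marked vertices $z$, let $\chi_z$ be the fraction of shares $s$ with $c_N(x_z,\mathrm{id}_z,t_z,s)\ge\theta$. Its mean is at least $\tau$. Average $e^{-\chi_z}$ over the independent prefix and apply Lemma 7. This gives $\sum\chi_z\ge\tau R/2$, except with probability $e^{-\tau R/8}+o(1)$.

Given also all names, tables and prefixes, the unrevealed marked shares are uniform and $4\kappa$-wise independent. Bellare and Rompel (1994) show that, for even $k\ge4$, a sum of $k$-wise independent $[0,1]$ variables with total mean $\rho$ deviates from $\rho$ by at least $A$ with probability at most $8((k\rho+k^2)/A^2)^{k/2}$. Take $k=4\kappa$ and $A=\rho/2$. The second inequality in (3) then fails with additional probability $O((\tau R)^{-2\kappa})$.

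A union bound over scripts gives total failure probability

$$O(R^{3\kappa/2})\Big(e^{-\tau w/4}+e^{-\tau R/8}+O((\tau R)^{-2\kappa})+o(1)\Big).$$

Since $R$ is polynomial in $w$, choosing first $w$ and then $n$ large proves the claim, uniformly over learners. We also take $w$ large enough that $\tau R/4\ge\max(B,\,3JTy/\gamma)$.

**Returning to the real run.** Given (3), the probability that $Y$ meets $\{c_N>\theta\}$ in some auxiliary round is at most $3\tau yT=\gamma/(3J)$. Otherwise each proposal contains at most $\theta y$ protected points and at least $\theta\tau R/4$ points of $E_j$. If it contains any protected point, then $\theta\ge1$, so it contains at least $B$ negatives.

The proposal and the instance are independent of $\prec_t$. So the probability that a round has these counts and that the first point of $N_t\cap X$ is protected is at most $4y/(\tau R)\le\gamma/(3JT)$. Thus, with probability at least $1-\gamma/J$, these counts hold throughout the auxiliary run, and the real run agrees with it until it stops.

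Take a union bound over $j$. No layer is sampled until every earlier layer has been sampled $\kappa$ times. A round preceded by fewer than $\kappa j$ negatives from $\mathcal Y$ is therefore preceded by fewer than $\kappa$ samples from $E_j$. Both conclusions follow. ∎

### A.5 Proof of Theorem 2

Use Lemma 3 with $J=J'=\kappa$, $m=4T$, $B=3m$ and $\gamma=1/9$. The instance is realizable for $\{\mathcal Y\setminus c:c\in\mathcal C\}$. With probability at least $8/9$, each of the first $\kappa^2$ proposals has recall at most $T/m=1/4$ or precision at most $m/(m+B)=1/4$. Each such round costs at least $3/8$, and no round has negative regret. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 3

Put $K=\kappa^2$ and choose an even integer $s\in[\sqrt{T/K},\,2\sqrt{T/K}]$. Take $s$ independent, disjoint copies of Lemma 3 with $J=T$ and $B=6sm$. Add a *core* of $sm$ positives, so that $|S|=2sm$. A hypothesis consists of the core together with $\mathcal Y\setminus c$ in one copy, for some $c\in\mathcal C$. Choosing the copy multiplies each growth function at $n$ by $O(n)$, so $D=O(\kappa\log\kappa)$.

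In world $0$, all layers of all copies are available. In world $i\in[s]$, copy $i$ has only its first $\kappa$ layers. Some hypothesis then has precision $1$ and recall $\frac12+\frac1{2s}$.

In world $i$, let $\xi=T/(2sm)$, which bounds the $P$-mass of the exposed positives. Let $I$ indicate that copy $i$ returns fewer than $K$ negatives in total. Suppose the conclusion of Lemma 3 holds for all copies.

A proposal with precision at most $1/4$ has $f\le5/4$. Any other proposal contains fewer than $B$ negatives. It therefore contains no unexposed positive from a copy other than $i$, and none from copy $i$ if $I=1$. In both cases,

$$f(h^\star)-f(N_t)\ge\frac{1-p(N_t)}4+\frac I{2s}-\xi .$$

Let $Z$ be the total number of negative samples, so that $\mathbb EZ=\mathbb E\sum_t(1-p(N_t))$. Accounting for the failure probability $s\gamma$,

$$2\,\mathbb E\,\mathrm{Reg}_T\ge\mathbb E\Big[\frac Z4+\frac{TI}{2s}\Big]-T\xi-Ts\gamma. \tag{4}$$

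Couple all worlds using the same constructions, recall samples, orderings and learner coins. Run world $0$ until its $(sK/2)$-th negative or until round $T$. At least $s/2$ copies supply fewer than $K$ negatives in this segment.

If the conclusion of Lemma 3 holds in world $0$, no such copy $i$ returns a point beyond layer $\kappa$ during the segment. World $i$ then has the same initial segment, so in that world $Z\ge sK/2$ or $I=1$. Averaged over $i$, the expectation on the right of (4) is at least

$$\Big(\frac12-s\gamma\Big)\min\Big(\frac{sK}8,\frac T{2s}\Big)\ge\Big(\frac12-s\gamma\Big)\frac{\kappa\sqrt T}8 .$$

For $m$ large and $\gamma$ small, the average regret is at least $\kappa\sqrt T/40$. Some fixed instance attains this bound. ∎

### B.2 Proof of Lemma 4

**Setup.** Partition $\mathcal H$ into cells $V_i$ according to traces on $m$ stored samples. There are $2^{O(d\Lambda)}$ cells. By (U1), any two hypotheses in one cell have a symmetric difference of $P$-mass at most $\epsilon$. Fix a center $G_i\in V_i$ for each cell.

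Estimate every $P(G_i)$ to within $\epsilon$, and keep the cells whose estimate is at least $\max(\bar a/2,1-\bar b)-2\epsilon$. By (1), the cell of $h^\star$ is kept, and all kept cells satisfy $P(G_i)\ge\max(a/3,1-3b)$. Declare these cells *live*, each with weight $1$. Set $B=\emptyset$, $\varphi=\epsilon/\bar b$, $\ell=\lceil10/\bar b\rceil$ and $R=Cd\Lambda^2$.

**An experiment.** Draw a fresh $U$ and form $N_i=N_{V_i}(U)$, with center $G_i$, for every live cell. Start with $Z=\emptyset$, and call cell $i$ *hit* if $Z\cap N_i\ne\emptyset$. While the unhit cells carry more than half of the live weight, perform the following step.

Let $s(x)$ be the weighted fraction of unhit cells with $x\in N_i$. Play $N=\{x:s(x)\ge\varphi\}$ for $\ell$ rounds. If any precision sample is positive, *accept* $N$, reset $Z=\emptyset$, and end the experiment. Otherwise add the first sample to $Z$.

Each non-accepting step removes at least a $\varphi$ fraction of the unhit weight. An experiment thus has at most $\lceil1/\varphi\rceil$ steps and takes $O(1/\epsilon)$ rounds.

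By Lemma 1 and a union bound over cells, w.h.p. $P(G_i\setminus N_i)\le160\epsilon$ for all $i$. Hence $P(N_i)\ge\max(a/4,1-4b)$. Since $\varphi\le1/2$, Markov's inequality applied to $1-s$ gives $P(s<\varphi)\le8b$. Averaging over unhit cells by weight,

$$\mathbb E_i\,P(N_i\setminus N)=\int_{s<\varphi}s\,dP\le8\epsilon .$$

Consequently,

$$\mathbb E_i\,P(G_i\setminus N)\le168\epsilon,\qquad P(N)\ge a/5. \tag{5}$$

**An iteration.** Keeping cells and weights fixed, run up to $R$ independent experiments, stopping at the first acceptance.

*Case 1: some set $N$ is accepted.* Add $N$ to $B$. Using fresh samples, estimate all $P(G_i\setminus N)$ to within $\epsilon$, and *retire* each cell whose estimate is at most $337\epsilon$. By (5), this retires at least half of the unhit weight, and hence a quarter of the live weight.

*Case 2: no set is accepted.* Say that a cell *advances* if it was hit in at least $R/4$ experiments, and halve its weight. Every experiment hits at least half of the weight, so advancing cells carry at least a third of it. The total weight therefore falls by at least a sixth. Delete every hypothesis that meets more than $R/1000$ of the sets $Z$, and discard empty cells.

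**Number of iterations.** Condition on the start of an iteration, and imagine that all $R$ i.i.d. experiments are run. Since $|Z|\le\lceil1/\varphi\rceil$, Sauer's lemma shows that the events $\{Z\cap h\ne\emptyset\}$ form a class of VC dimension $O(d\Lambda)$.

In Case 2, (U1) therefore shows that w.h.p. every survivor has $\Pr(Z\cap h\ne\emptyset)\le1/200$. By Hoeffding's inequality and a union bound, every advancing cell has hitting probability at least $1/8$. By Lemma 2, each advance lowers $\Psi(V_i)$ by at least $1/8$, unless the cell becomes empty.

Deletions never increase $\Psi$. A live cell has thus advanced $O(d\Lambda)$ times and has weight at least $2^{-O(d\Lambda)}$. The total weight starts at $2^{O(d\Lambda)}$ and falls geometrically. So no live cell remains after $O(d\Lambda)$ iterations, and we then output $B$. Each iteration uses $O(R/\epsilon)$ rounds and $RLm+\tilde O(d/\epsilon^2)$ stored samples, which gives the stated costs.

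**Correctness.** By (5), $q/P(N)\le5/b\le\ell$. The conditional probability that a step adds a point of $h^\star$ to $Z$ is therefore at most

$$\frac q{\mu(N)}(1-p(N))^{\ell-1}\le\ell\,p(N)(1-p(N))^{\ell-1}.$$

The right side is at most the probability that the step accepts. Hence the probability of more than $R/1000$ such additions before an acceptance is at most $2^{-R/1000}$. So w.h.p. $h^\star$ is never deleted, and its cell is eventually retired. This gives $P(h^\star\setminus B)\le\epsilon+338\epsilon$.

Finally, w.h.p. no set with precision below $2^{-C\Lambda}$ returns a positive. Every accepted set thus has $\mu(N)\le2^{C\Lambda}$, and $\mu(B)\le2^{O(\Lambda)}$. ∎

### B.3 Proof of Lemma 5

Let $k$ be the power of two in $[1/\epsilon,2/\epsilon)$.

**Lemma 8.** Let $\mathcal E$ be a nonempty class of VC dimension $\tilde O(d)$. From $\tilde O(d/\epsilon^2)$ fresh samples one can choose $e_1,\dots,e_k\in\mathcal E$ such that, w.h.p., the unions $K_j=e_1\cup\dots\cup e_j$ satisfy $P(e\setminus K_j)\le3/j$ for all $e\in\mathcal E$ and $j\le k$.

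*Proof.* Choose $e_j$ to maximize the empirical mass of $e_j\setminus K_{j-1}$. These gains are nonincreasing and sum to at most $1$. So every $e\setminus K_j$ has empirical mass at most $1/j$. By Sauer's lemma, the class of all possible such differences has VC dimension $\tilde O(dk)$. Apply (U1) with $\beta\le1/(2k)$. ∎

A *halving step* plays the current set $B$ for $\tilde O(dk)$ rounds, enough for (U1) to hold for $\mathcal H$ and $\nu=\mu(\cdot\mid B)$ with $\beta\le1/(64k)$. It applies Lemma 8 to $\{h\cap B:\hat\nu(h)\le1/(8k)\}$ and replaces $B$ by $K_k$.

Every member of this class has $\nu$-mass at most $1/(2k)$, so $\mu(B)$ at least halves. If $\mu(B)\ge32kM$, then $\nu(h^\star)\le1/(32k)$, so the class contains $h^\star\cap B$. The step then increases $P(h^\star\setminus B)$ by at most $3\epsilon$.

The advice specifies how many steps it takes until $\mu(B)<32kM$ first holds. This number is $O(\Lambda)$. The resulting set $B'$ has $P(h^\star\setminus B')=O(\Lambda\epsilon)$. In particular $P(B')\ge a/2$, so

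$$\frac1{32k}<\frac M{\mu(B')}\le\frac2\epsilon .$$

The advice next gives the power of two $\tau\in[M/\mu(B'),\,2M/\mu(B'))$, which has $O(\Lambda)$ possible values. Sample from $B'$ as above and set $\mathcal E=\{h\cap B':\hat\nu(h)\le3\tau\}$. Since $2\beta\le\tau$, this class contains $h^\star\cap B'$. Each member has $\nu(e)\le7\tau$, and hence $\mu(e)\le14M$. ∎

### B.4 Proof of Lemma 6

**Proxies for the optimum.** Put $\lambda=b^2/a$ and $F(u,v)=u+u/(u+v)$, so that $f(e)=F(P(e),Q(e))$. The function $F$ is increasing in $u$, and is decreasing and convex in $v$. By (1), $\lambda q=b(1-b)\le ab$. For $0\le x\le a/2$,

$$f^\star-F(a-x,q)=x+\frac{(1-b)x}{a-x+q}\le3x,\qquad \frac\lambda2\le\frac{a-x}{(a-x+q)^2}\le2\lambda .$$

The middle expression on the right is $-\partial_vF(a-x,q)$. Convexity therefore gives, for $0\le y\le q$ and $\eta\ge0$,

$$F(a-x,\,q-y+\eta)\ge f^\star-3x+\lambda y/2-2\lambda\eta. \tag{6}$$

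Call $e\subseteq h^\star$ an *$s$-proxy* if $P(h^\star\setminus e)\le\frac\lambda8Q(h^\star\setminus e)+s$. For $s\le\sigma$, such a set has $P(h^\star\setminus e)\le\min(a,b)/7$, and (6) yields

$$F(P(e)-2\epsilon,\,Q(e)+\eta)\ge f^\star-3\sigma-6\epsilon-2\lambda\eta. \tag{7}$$

To *filter* a class, obtain fresh estimates $\hat P$ of uniform accuracy $\epsilon$ by (U2), and retain the sets with

$$\max(\bar a/4,\,1-2\bar b)\le\hat P(e)\le2\bar a .$$

Every $\sigma$-proxy passes. Every retained set with $\mu(e)\le14M$ has $P(e)\ge a/5$, $p(e)\ge\bar b/140$ and $f(e)\ge f^\star-4\bar b$.

Filter the class from Lemma 5 and set $\Delta=4\bar b$. Each phase starts with $\Delta\ge20\sigma$ and a filtered class $\mathcal E$ satisfying the following invariant:

- every $e\in\mathcal E$ has $\mu(e)\le14M$ and $f(e)\ge f^\star-\Delta$;
- $\mathcal E$ contains an $s$-proxy $e^\star$.

Initially $s=O(\Lambda\epsilon)$. Each phase will halve $\Delta$ and add $3\epsilon$ to $s$. There are $O(\Lambda)$ phases, so $s\le\sigma$ throughout if $C_1$ is large enough.

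**Trimming.** Apply Lemma 8 to $\mathcal E$. Let $J$ range over $1,2,4,\dots,k$, and put

$$A_1=K_1,\qquad A_J=K_J\setminus K_{J/2}\ \ (J\ge2),\qquad\mathcal E'=\{e\cap K_J:e\in\mathcal E,\ J=1,2,4,\dots,k\}.$$

Every class arising in the phases lies in a union of $O(\Lambda)^{O(\Lambda)}$ classes of the form $\{h\cap A:h\in\mathcal H\}$. Its VC dimension is therefore $\tilde O(d)$.

Let $J^\star$ be the least $J$ with $\frac\lambda8Q(e^\star\setminus K_J)\ge3/J$, or $k$ if there is none. By Lemma 8, $e'=e^\star\cap K_{J^\star}$ is an $(s+3\epsilon)$-proxy. Minimality of $J^\star$, together with $\lambda q\le1$ for $J=1$, gives

$$Q(e'\cap A_J)\le\frac{48}{\lambda J}\qquad\text{for every }J. \tag{8}$$

**Sampling negatives at a known rate.** Put $\ell=\lceil140\Lambda/\bar b\rceil$ and $\bar M=2\bar a\ell$. A *$J$-trial* chooses $j\in[J]$ and $i\in[\ell]$ uniformly and plays $e_j$ for $i$ rounds. If all $i$ precision samples are negative and the last lies outside $K_{j-1}$, it outputs that last sample with probability $\hat P(e_j)/(2\bar a)$. Otherwise it outputs nothing.

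A negative $x\in e_j\setminus K_{j-1}$ with $j\le J$ is output with probability

$$\nu_J(x)=\frac1{J\ell}\sum_{i=1}^{\ell}(1-p(e_j))^{i-1}\frac{Q(x)}{\mu(e_j)}\frac{\hat P(e_j)}{2\bar a}
=\frac{Q(x)}{\bar MJ}\Big(1-(1-p(e_j))^{\ell}\Big)\frac{\hat P(e_j)}{P(e_j)} .$$

The unknown mass $\mu(e_j)$ has cancelled. Since $(1-p(e_j))^\ell\le e^{-\Lambda}\le\epsilon$, the probability $\nu_J(x)$ is within a factor $1\pm\theta$ of $Q(x)/(\bar MJ)$, where $\theta=11\epsilon/\bar a\le1/3$.

Let $\beta=c_0\epsilon\Delta/(\Lambda^3\bar b)$ for a small absolute constant $c_0$. For each $J$, run $\tilde O(d/\beta)$ trials, so that (U1) holds with this $\beta$ for $\{e\cap A_J:e\in\mathcal E'\}$. Every round has $f^\star-f(N_t)\le\Delta$. The phase thus costs $\tilde O(\Delta\ell d/\beta)=\tilde O(d/\epsilon)$.

For $e\in\mathcal E'$, define

$$Q^+(e)=\frac{\bar M}{1-\theta}\sum_JJ\Big(\sqrt{\hat\nu_J(e\cap A_J)}+\sqrt\beta\Big)^2 .$$

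By (U1), $Q^+(e)\ge Q(e)$ for all $e\in\mathcal E'$. For the proxy, (U1) and (8) give

$$\lambda\big(Q^+(e')-Q(e')\big)\le3\theta\lambda q+O\Big(\Lambda\sqrt{\lambda\bar M\beta}+k\lambda\bar M\beta\Big)\le33\epsilon+\frac\Delta{50}. \tag{9}$$

The last step uses $\lambda q\le a$, $\lambda\bar M=O(\Lambda\bar b)$ and $\epsilon\le\Delta$.

**Elimination.** Filter $\mathcal E'$ and give each remaining set the score $F(\hat P(e)-\epsilon,Q^+(e))$, which is at most $f(e)$. Call a set of highest score the *leader*. By (7) and (9), the score of $e'$ is at least

$$f^\star-4\sigma-\Delta/25\ge f^\star-\Delta/4 .$$

Keep the sets scoring within $\Delta/4$ of the leader. All of them have $f(e)\ge f^\star-\Delta/2$. If the leader's score is at most $f^\star$, then $e'$ is kept, and the invariant holds with $\Delta/2$.

The advice names the first phase in which the leader's score exceeds $f^\star$ or $\Delta<40\sigma$. After that phase, play its leader in all remaining rounds. In either case the leader has $f\ge f^\star-10\sigma$. ∎

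### B.5 Proof of Theorem 4

For $c$ large enough, the three stages use at most $n$ stored samples. By Lemmas 4–6, w.h.p. every prefix of length at most $n$ of the correctly advised run has regret at most

$$\rho=\tilde O(d^2/\epsilon+\epsilon n)=\tilde O(d\sqrt n+d^3D).$$

If the margin is below $100\sigma$, the constant proposal $\mathcal X$ has the same guarantee.

Create one copy of the algorithm for each of the $O(\Lambda^5)$ advice values, and one copy that always plays $\mathcal X$. A copy that runs out of samples or reaches an undefined operation plays $\mathcal X$ thereafter.

The correct advice depends on the run, so the copies must share their randomness. They use the same stored samples, coins and tie-breaking rules. Whenever a set $N$ is played, its new precision sample is appended to a common list for $N$. On its own $i$-th play of $N$, a copy reads the $i$-th entry of this list.

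Regard the lists as infinite i.i.d. sequences drawn in advance. They define a correctly advised run, because each instruction (to stop halving, to use $\tau$, or to commit) depends only on the instance and the run so far. W.h.p. one copy follows exactly this run.

Let $n_i$ count the rounds given to copy $i$ so far. Let $Y_i$ be the total reward actually observed in those rounds, where a round's reward is the average of its two feedback bits. By Azuma's inequality, w.h.p. every $Y_i$ stays within $\zeta=C\sqrt{n\Lambda}$ of the corresponding sum of $g(N_t)$. In each round, choose a copy maximizing

$$\frac{Y_i+\rho+\zeta}{n_i},$$

interpreted as $+\infty$ when $n_i=0$.

The copy with the regret guarantee always has index at least $g(h^\star)$. So any selected copy satisfies $n_i\,g(h^\star)-Y_i\le\rho+\zeta$ at the time of selection. Hence, at every time, each copy has contributed regret at most $\rho+2\zeta+1$. Summing over the $O(\Lambda^5)$ copies and the $O(\Lambda)$ epochs gives $\mathrm{Reg}_T=\tilde O(d\sqrt T+d^3D)$. ∎
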